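# Optimal Rates for Robust Stochastic Convex Optimization up to the Breakdown Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary who inspects a training set and replaces an $\epsilon$-fraction of it can mislead standard optimization methods. For stochastic convex optimization (SCO) with bounded gradient covariance, Gao, Lowy, Zhou and Wright found the optimal excess risk up to logarithmic factors, when $\epsilon$ is below a small constant and the population risk is smooth. We determine it up to an absolute constant for every $\epsilon<1/2$, without smoothness. More generally, an algorithm that returns $\ell$ points can tolerate any $\epsilon<\ell/(\ell+1)$. With $\kappa=\ell/(\ell+1)-\epsilon$ and $n\gtrsim(d+\log(1/\tau))/\kappa$ samples, we obtain excess risk
$$O\left(\sigma D\sqrt{\frac{\epsilon+(d+\log(1/\tau))/n}{(1-\epsilon)\,\kappa}}\right)$$
with probability $1-\tau$, in polynomial time. We prove a matching lower bound whenever $d\ge\ell$ and $\tau\le1/(4\ell+4)$. For smooth convex sample losses, our upper bound extends to the case where the covariance is bounded only at a minimizer.

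## 1 Introduction

Training data often come from sources that cannot be audited, and a large share of them may be wrong. Robust statistics asks how large that share can be, and how fast accuracy deteriorates as it approaches this limit, the breakdown point.

For mean estimation with bounded covariance, much is known. Stability-based algorithms give nearly optimal rates for small $\epsilon$ [DKP20], and log-free stability bounds appear in [ORT26]. Chen, Sridharan and Steurer [CSS24] efficiently attain the optimal corruption error $\sigma\sqrt{\epsilon/(1-2\epsilon)}$ for all $\epsilon<1/2$. Beyond $1/2$, one can return a short list of estimates [CSV17, DKK20, DKKLT21].

Optimization is harder, because the same samples are used at many data-dependent points. SEVER [DKK+19] needs regularity of each sample function. Charikar, Steinhardt and Valiant [CSV17] allow a majority of outliers. They assume convex sample functions and a spectral bound on the empirical gradients that is uniform over the domain, and their short lists require strong convexity.

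The closest work is by Gao, Lowy, Zhou and Wright [GLZW25]. For a convex, smooth population risk, their main theorem gives excess risk $\tilde O(\sigma D\sqrt\epsilon+\sigma D\sqrt{d\log(1/\tau)/n})$ for small $\epsilon$. They ask whether the logarithms can be removed, and whether a lower bound can capture the dependence on $\tau$.

In this work we answer both questions and find **the optimal rate all the way to the breakdown point, for a prescribed number of outputs**.

### 1.1 Problem Setup and Motivation

**Notation.** Norms are Euclidean for vectors and spectral for matrices. The symbols $O,\Omega,\lesssim,c,C$ involve only absolute constants. Let $p^*$ be a distribution over functions on $\mathcal W\subset\mathbb R^d$, with population risk $\bar f=\mathbb E_{f\sim p^*}f$ and minimizer $w^*$. The excess risk is $\Delta(w)=\bar f(w)-\bar f(w^*)$.

**Definition 1** ($\epsilon$-contamination). An adversary sees $n$ independent draws from $p^*$ and replaces at most $\epsilon n$ of them. The algorithm receives the resulting multiset $f_1,\dots,f_n$.

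**Assumption 2.**

1. $\mathcal W$ is compact and convex, with diameter at most $D$, and $\bar f$ is convex.
2. $\nabla f(w)$ is jointly measurable in $(f,w)$, and $\nabla\bar f(w):=\mathbb E\nabla f(w)$ is a subgradient of $\bar f$ at $w$.
3. For known $\beta,L\ge0$, we have $\|\nabla\bar f(w)-\nabla\bar f(w')\|\le\beta\|w-w'\|+L$ on $\mathcal W$.

The last item covers both smooth and Lipschitz population risks. Its parameters will affect only the running time. Sample functions need not be convex, smooth or Lipschitz.

**Assumption 3.** For a known $\sigma>0$, we have $\Sigma_w:=\operatorname{Cov}(\nabla f(w))\preceq\sigma^2I$ for all $w\in\mathcal W$.

An algorithm may return at most $\ell$ points and is judged by the best one. The problem in [GLZW25] is the case $\ell=1$. At $\epsilon=\ell/(\ell+1)$, the data can consist of $\ell+1$ equal groups with incompatible noiseless losses, so this is the breakdown point. We ask:

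> What excess risk is achievable with $\ell$ outputs at each contamination level below the breakdown point?

For a failure probability $\tau\in(0,1)$, write
$$\alpha=1-\epsilon,\qquad\kappa=\alpha-\frac1{\ell+1},\qquad u=d+\log\frac3\tau,\qquad\rho=\sqrt{\frac{\epsilon+u/n}{\alpha\kappa}}.$$

### 1.2 Our Contributions

1. **Optimal rates up to breakdown.** We attain excess risk $O(\sigma D\rho)$ in polynomial time for every $\ell$ and every $\kappa>0$ (Theorem 5).
2. **A matching lower bound.** The dependence on $\epsilon,\ell,n,d$ and $\tau$ is tight (Theorem 7). Near breakdown, the sample size $d/\kappa$ is also necessary (Proposition 8).
3. **Weaker assumptions.** The bound does not depend on smoothness or Lipschitz constants. It extends to noise that grows with the excess risk (Theorem 9).

| Result | Population risk | Contamination | Excess risk |
|---|---|---|---|
| [GLZW25] | smooth | $\epsilon\le c$ | $\tilde O\big(\sigma D(\sqrt\epsilon+\sqrt{d\log(1/\tau)/n})\big)$ |
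| [GLZW25] | $\bar L$-Lipschitz | $\epsilon\le c$ | the same, with $\sigma+\bar L$ for $\sigma$ |
| Here, one output | either | $\epsilon<1/2$ | $\Theta\big(\sigma D(\sqrt{\epsilon/(1-2\epsilon)}+\sqrt{u/n})\big)$ |
| Here, $\ell$ outputs | either | $\epsilon<\ell/(\ell+1)$ | $\Theta(\sigma D\rho)$ |

*Table 1. The last two rows hold under the conditions of Theorems 5 and 7.*

## 2 Revisiting the Net-Based Approach

The algorithm of [GLZW25] rounds each iterate to a fine grid and estimates the gradient there. A union bound supplies a good subset of samples at every grid point.

The estimator's guarantee requires $\epsilon\le c$. After the union bound, it also requires
$$n\gtrsim d\log\frac{\beta D\sqrt d}{\sigma\sqrt\epsilon}+\log\frac1\tau,$$
and the same logarithm enters the risk. A further difficulty arises under heavy contamination. Each point may then have several plausible gradients, and unrelated good subsets do not indicate which choices belong together.

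We instead use one good weighting for an entire trajectory. Given $w_1,\dots,w_t$ and a horizon $T$, concatenate the gradients:
$$X_i=T^{-1/2}\big(\nabla f_i(w_j)\big)_{j\le t},\qquad\mu=T^{-1/2}\big(\nabla\bar f(w_j)\big)_{j\le t}.\tag{1}$$

**Definition 4** (Witness). Fix $a,s>0$. A *witness* for a vector $\mu$ is a probability vector $p$ on $[n]$ with $p_i\le1/a$ and $\sum_ip_i(X_i-\mu)(X_i-\mu)^\top\preceq s^2I$.

On a fixed trajectory, a clean $X_i$ has covariance at most $\sigma^2I$, with trace at most $d\sigma^2$. Neither bound depends on $T$, so the number of samples needed for a witness does not either.

## 3 Optimal Rates up to the Breakdown Point

Our algorithm runs noisy projected gradient descent along the branches of a tree. The estimator of Section 4 decides when to branch and gives each node a score.

With $C_1$ from Lemma 14 and a sufficiently large absolute constant $C_2$, set
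$$a=\alpha n-C_1u,\quad N=\frac na,\quad s^2=C_1\sigma^2N,\quad\gamma=\frac\kappa{8\alpha},\quad B=C_2\sigma\rho.\tag{2}$$
Take an integer $T\ge\max\{1,\,4\beta D/B,\,L^2/B^2\}$, and put $\eta=D/(BT)$ and $\nu=B\sqrt{T/u}$.

**Algorithm 1: Noisy Projected Gradient Descent with Branching**

1. Start with one node, holding an arbitrary fixed $w_1\in\mathcal W$.
2. For $t=1,\dots,T$:
   - Each node passes the blocks $\nabla f_i(w_t)/\sqrt T$ to Algorithm 2. Children inherit their parent's history.
   - Draw $Z_t\sim\mathcal N(0,I_d)$. Each resulting node uses its estimate $g_t$ to set
   $$w_{t+1}=\operatorname{Proj}_{\mathcal W}\big(w_t-\eta(\sqrt T g_t+\nu Z_t)\big).$$
3. Output $\frac1T\sum_{t=1}^Tw_{t+1}$ for each final node with score at least $1$.

**Theorem 5.** There is an absolute constant $C_0$ such that the following holds. Suppose Assumptions 2 and 3 hold, $\ell\ge1$, $0\le\epsilon<\ell/(\ell+1)$ and $n\ge C_0u/\kappa$. Then Algorithm 1 returns at most $\ell$ points. With probability at least $1-\tau$, one of them has excess risk $O(\sigma D\rho)$.

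**Polynomial runtime.** The algorithm makes $O(nT/\alpha)$ gradient evaluations and $\operatorname{poly}(n,d,T)$ other operations. We work in exact arithmetic, with eigendecomposition and projection onto $\mathcal W$ as primitives.

**Corollary 6.** For every $\epsilon<1/2$ and $n\ge2C_0u/(1-2\epsilon)$, a single output achieves, with probability at least $1-\tau$,
$$\Delta(\hat w)=O\left(\sigma D\sqrt{\frac\epsilon{1-2\epsilon}}+\sigma D\sqrt{\frac{d+\log(1/\tau)}n}\right).$$

This is Theorem 5 with $\ell=1$, simplified separately for $\epsilon\le1/4$ and $\epsilon>1/4$. Appendix A proves the following lower bounds, which hold already for linear losses.

**Theorem 7.** Let $d\ge\ell$, $\tau\le1/(4\ell+4)$, $\kappa>0$ and $n\ge C_0u/\kappa$. For every algorithm with at most $\ell$ outputs, there are an instance satisfying Assumptions 2 and 3 and an adversary such that, with probability greater than $\tau$, every output has excess risk $\Omega(\sigma D\rho)$.

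**Proposition 8.** Let $\tau\le1/(4\ell+4)$, $\kappa\le1/(40\ell+40)$ and $C_0\ell\le\kappa n\le d$. Then the conclusion of Theorem 7 holds with excess risk
$$\Omega\left(\frac{\sigma D}{\sqrt{\alpha\kappa}}\sqrt{\frac d{\kappa n}}\right).$$

In this range, therefore, the rate of Theorem 5 is unattainable with $n\ll d/\kappa$.

### 3.1 Proof Sketch of Theorem 5

Follow the branch that, at every split, takes the side containing the vector $\mu$ of (1). As long as $\mu$ has a witness, this branch survives and its root-mean-square gradient error is at most $B$.

The injected noise then hides that error. The law of the trajectory has a likelihood ratio with second moment at most $e^u$, relative to noisy descent on the true gradients. The latter trajectory is independent of the data, so it lacks a witness with probability at most $e^{-3u}$. A stopping time lets us combine these facts without circularity. Using noise to control adaptive reuse of data is an idea from [DFH+15]; see [PJL18] for noisy iterative methods.

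The main difficulty is returning only $\ell$ points. Splits must duplicate samples to preserve the witness, but near breakdown there is almost no room to count a sample twice. Moreover, different branches query different points, so their gradients cannot be compared directly.

We therefore give each sample a single *owner*, and increase the weights of samples near a cut. The added weight compensates the correct branch for the good samples it does not own. The total compensation stays within the gap to breakdown.

### 3.2 Handling Noise That Grows Away from the Optimum

**Theorem 9.** In Theorem 5, replace Assumption 3 by
$$\Sigma_w\preceq\big(\sigma^2+H\Delta(w)\big)I\quad\text{for all }w\in\mathcal W,$$
with $\sigma$ and $H$ known. Use $\bar\sigma=\sigma+25C_2HD\rho$ in place of $\sigma$ in (2). If $H>0$, also take $T\ge\Delta(w_1)/(BD)$. Then the conclusion holds with excess risk $O(\sigma D\rho+HD^2\rho^2)$.

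For example, suppose the sample losses are convex and $\beta_0$-smooth on $\mathbb R^d$. Co-coercivity gives $\mathbb E\|\nabla f(w)-\nabla f(w^*)\|^2\le2\beta_0\Delta(w)$. Theorem 9 then applies with $\sigma^2=2\|\Sigma_{w^*}\|$ and $H=4\beta_0$.

## 4 The Branching Gradient Estimator

The estimator is deterministic, with parameters $a\in(0,n]$, $N=n/a$, $s>0$ and $\gamma\in(0,1]$. It receives the vectors $X_i$ one block at a time, as in online robust mean estimation [KDXL23]. Its overlapping splits follow the multifilter method [DKS18, DKK20]. Ownership and compensation are what we add to obtain an exact list size.

For weights $h\in\mathbb R^n_{\ge0}$, let $|h|$ be the total mass and $h(A)$ the mass of a set of indices. Write
$$\bar X(h)=\frac1{|h|}\sum_ih_iX_i,\qquad S(h)=\sum_ih_i(X_i-\bar X(h))(X_i-\bar X(h))^\top.$$
To *filter* $h$ by values $\chi_i\ge0$ is to multiply each $h_i$ by $1-\chi_i/\max_{j:h_j>0}\chi_j$.

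For a unit vector $v$, define
$$Q_v(k)=\min\{x:h(\langle v,X_i\rangle\le x)\ge k\},\qquad I_v=[Q_v(1/4),\,-Q_{-v}(1/4)].$$
When $|h|\ge3/4$, this interval is nonempty, and mass less than $1/4$ lies strictly on each side of it. Finally, let $K$ be a sufficiently large absolute constant and put
$$R(m)=s\gamma^{-1/2}(mN)^{1/4}.$$

We use three polynomial-time subroutines, proved in Appendix C. The first is a deterministic variant of the SIFT algorithm of [DKKLT21].

**Lemma 10** (Candidates). Given $h$ with mass $m\ge3/4$, one can compute $n$ candidate vectors with the following property. If $0\le p'\le h$, $|p'|\ge3/4$ and $\sum_ip_i'(X_i-\mu)(X_i-\mu)^\top\preceq s^2I$, then some candidate is within $10s\sqrt m$ of $\mu$.

**Lemma 11** (Cuts). Suppose $m=|h|\in[3/4,N]$ and $I_v$ has length greater than $2KR(m)$. Write $x_i=\langle v,X_i\rangle$. One can find $\theta\in\mathbb R$, $\delta,r>0$ and $k\ge1/8$ such that, with
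$$\phi_i=\frac{18s^2}{\gamma\max\{|x_i-\theta|,r\}^2},$$
the following hold:

- (a) $h(x_i<\theta-\delta)\ge k$ and $h(x_i>\theta+\delta)\ge k$;
- (b) $s^2/\delta^2\le k/(100\sqrt{mN})$;
- (c) $h(|x_i-\theta|\le r)<1/2$;
- (d) $h(|x_i-\theta|\le\delta)\le k^{3/4}/100$;
- (e) $\sum_ih_i\phi_i\le(k/100)\sqrt{m/N}$.

**Lemma 12** (Online averaging). Suppose blocks arrive together with nonzero weights $\omega^1\ge\omega^2\ge\cdots\ge0$. Suppose also that $\|S(\omega^t)\|<\lambda$ for the vectors formed by the first $t$ blocks. Given $\lambda$, one can commit to $g_t$ in round $t$ so that, for every $t$,
$$\|(g_1,\dots,g_t)-\bar X(\omega^t)\|^2\le\lambda\big(1/|\omega^t|-1/|\omega^1|\big).$$

A node holds weights $h$ and a set $O\subseteq[n]$ of owned indices. Its *score* is $|O|/a+\gamma|h|$. The root has $h_i=1/a$ and $O=[n]$.

**Algorithm 2: One Round of the Branching Estimator**

Append the new blocks to the $X_i$. Then repeat the following steps, with $m=|h|$ and $R=R(m)$. Break ties by a fixed rule.

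1. If $m<3/4$, delete the node.
2. Consider a top unit eigenvector $v_0$ of $S(h)$, and the unit directions from $\bar X(h)$ to the candidates of Lemma 10. If $I_v$ is longer than $2KR$ for one of these directions, apply Lemma 11 and **split** the node into two children:
$$h_i^\pm=h_i(1+\phi_i)\,\mathbf 1\{\pm(x_i-\theta)\ge-\delta\},\qquad O^+=\{i\in O:x_i\ge\theta\},\quad O^-=O\setminus O^+.$$
Continue from step 1 with each child.
3. Otherwise, if $\|S(h)\|>4K^2R^2m$, **filter** $h$ by $\chi_i=\operatorname{dist}(\langle v_0,X_i\rangle,I_{v_0})^2$ and return to step 1.
4. Otherwise the node is **settled** for this round. Output $g_t$ by the rule below.

**Output rule.** Divide the rounds of a branch into epochs. Let $M$ be the settled mass in the first round of an epoch. The next epoch starts at the first round whose settled mass is below $M/2$. Within an epoch, apply Lemma 12 to that epoch's blocks, with $\lambda=5K^2R(M)^2M$. Take $\omega^t$ to be the coordinatewise minimum of the epoch's settled weights so far.

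A branch *follows* $\mu$ if it takes the $+$ child exactly when $\langle v,\mu\rangle\ge\theta$. Directions from earlier rounds are padded with zeros.

**Proposition 13.**

1. On every input, the output rule is well defined and there are $O(N)$ splits. The scores of the surviving nodes sum to at most $(1+4\gamma)N$.
2. Suppose $\mu$ has a witness $p$ for a node's vectors in round $t$, and the node's branch has followed $\mu$ so far. Continuing to follow $\mu$ leads to a settled node with score at least $1$. Its outputs $g=(g_1,\dots,g_t)$ satisfy $\|g-\mu\|=O(s\sqrt{N/\gamma})$.
3. If in addition $N\le9/8$, then $\|g-\bar X(p)\|=O(s\sqrt{(N-1)/\gamma})$.

## 5 Conclusion and Future Work

We have determined the minimax excess risk of robust SCO up to the breakdown point, including its dependence on the confidence level and the number of outputs. Three questions remain. What is the exact rate when $n\ll u/\kappa$? Can the same guarantees be reached without knowing $\sigma$? What is the rate when $\ell$ is much larger than $d$?

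## Appendix A. Lower Bounds

Let $\mathcal W$ be the ball of radius $D/2$ about the origin, and let $f_x(w)=-\langle x,w\rangle$. If $\mathbb Ex=\mu$, then $\Delta(w)=D\|\mu\|/2-\langle\mu,w\rangle$.

Suppose $\mu_0,\dots,\mu_\ell$ have norms at least $r$ and pairwise cosines at most $1/4$. Since $(1-\sqrt{5/8})/2>1/10$, no point has excess risk below $rD/10$ for two of them. **Every list of $\ell$ points therefore fails, at accuracy $rD/10$, for at least one of these means.**

We use the simplex vectors $v_j=e_j-\mathbf 1/(\ell+1)$, $0\le j\le\ell$. They span $\ell$ dimensions, so we may place them in $\mathbb R^d$. They have negative pairwise inner products and satisfy
$$\|v_j\|^2\ge\tfrac12,\qquad\sum_jv_j=0,\qquad\sum_jv_jv_j^\top\preceq I.$$

### A.1 Terms due to Corruption and Confidence

Under hypothesis $j$, let $x=\sigma v_j/\sqrt q$ with probability $q$, and $x=0$ otherwise. The covariance is at most $\sigma^2I$, and the mean has norm at least $\sigma\sqrt{q/2}$. On the all-zero dataset, the algorithm fails for some $j$ with probability at least $1/(\ell+1)$.

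If $\epsilon>0$, take $q=\epsilon/2$. By Markov's inequality, the adversary can produce the all-zero dataset with probability at least $1/2$. This gives the bound $\Omega(\sigma D\sqrt\epsilon)$.

Next take $q=b/(2n)\le1/2$, where $b=\log\frac1{2\tau(\ell+1)}\ge\log2$. The clean sample is all zero with probability at least $e^{-2qn}=2\tau(\ell+1)$. This gives $\Omega(\sigma D\sqrt{b/n})$.

### A.2 Term due to Dimension

Let $d\ge100$. Draw $\mu$ uniformly from $\{\pm\sigma/(4\sqrt n)\}^d$, and let $x\sim\mathcal N(\mu,\sigma^2I)$. By Hoeffding's inequality, a fixed $w$ has excess risk at most $D\|\mu\|/4$ with probability at most $e^{-d/8}$.

The likelihood ratio of the sample relative to $\mathcal N(0,\sigma^2I)^{\otimes n}$ has second moment $e^{d/16}$. By Cauchy–Schwarz, the algorithm succeeds with probability at most $(\ell e^{-d/16})^{1/2}<1/2$. This gives $\Omega(\sigma D\sqrt{d/n})$.

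Since $\ell\le d$, we have $u\lesssim b+d\,\mathbf 1\{d\ge100\}$. The bounds so far therefore give $\Omega(\sigma D\sqrt{\epsilon+u/n})$. This proves Theorem 7 when $\kappa>1/200$.

### A.3 Term due to the Gap to Breakdown

Let $\kappa\le1/200$. Put $\vartheta=3\alpha/2\le0.76$, $q=36\kappa$ and $A^2=\sigma^2(1-\vartheta)/(\vartheta q)$. Let $J\subseteq\{0,\dots,\ell\}$ contain each index independently with probability $\vartheta$, and set
$$x_J=\frac A{1-\vartheta}\sum_{k\in J}v_k.$$
Under hypothesis $j$, with probability $q$ draw $x_J$ conditioned on $j\in J$. Otherwise take $x=Av_j$. Both components have mean $Av_j$, so the covariance is at most $qA^2\vartheta(1-\vartheta)^{-1}I=\sigma^2I$.

Consider a random dataset consisting of

- $n_2=\min\{n,\lceil8\kappa n/\alpha\rceil\}$ independent copies of $x_J$,
- $n_1=\lfloor(n-n_2)/(\ell+1)\rfloor\le n/2$ copies of each $Av_j$, and
- zeros, to reach size $n$.

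Note that $\kappa n\le\alpha n_2\le9\kappa n$. Let $N_j$ count the sampled sets $J$ that contain $j$. By Chernoff bounds, except with probability $4e^{-c\kappa n}$, two things hold. First, $\frac54\alpha n_2\le N_j\le2\alpha n_2\le18\kappa n$. Second, a clean sample under hypothesis $j$ has between $18\kappa n$ and $n/2$ draws from the first component.

Generate these draws and the $N_j$ points from a common i.i.d. sequence. The clean sample and the dataset then share at least $n_1+N_j$ points. This is at least $\alpha n$: the claim is clear if $n_2=n$, and otherwise
$$n_1+N_j\ge\frac n{\ell+1}-1+\frac{\alpha n_2}4\ge\frac n{\ell+1}+2\kappa n-1\ge\alpha n.$$

Under each hypothesis, the adversary can thus produce this dataset except with probability $4e^{-c\kappa n}$. This is at most $1/(2\ell+2)$, because $\kappa n\ge C_0\ell$. The law of the dataset does not depend on $j$. So for some $j$, with probability at least $1/(2\ell+2)>\tau$, all outputs have excess risk $\Omega(AD)=\Omega(\sigma D/\sqrt{\alpha\kappa})$. This completes the proof of Theorem 7. ∎

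### A.4 Proof of Proposition 8

Let $m=\lceil4\kappa n/\ell\rceil$, so that $4\kappa n\le\ell m\le5\kappa n$. Put $q=10\kappa$ and $V=\sigma^2/q$. Draw $\mu_0,\dots,\mu_\ell$ independently from $\mathcal N(0,(V/m)I)$. Hypothesis $j$ is $(1-q)\delta_{\mu_j}+q\,\mathcal N(\mu_j,VI)$, which has covariance $\sigma^2I$.

For each pair $\{j,k\}$, draw fresh $z_1,\dots,z_m\sim\mathcal N(0,VI)$ with average $\bar z$. Include the $m$ points $\mu_j+\mu_k+z_i-\bar z$ in the dataset. Add $n_1=\lfloor n/(\ell+1)-\ell m/2\rfloor\ge0$ copies of each $\mu_j$, and pad with zeros.

Conditionally on $\mu_j$, the $\ell m$ points from pairs containing $j$ are i.i.d. $\mathcal N(\mu_j,VI)$. Also $n_1+\ell m\ge\alpha n$. A clean sample has between $5\kappa n$ and $n/2$ Gaussian draws except with probability $2e^{-c\kappa n}$. Outside this event, the coupling of A.3 lets the adversary produce the dataset.

Except with probability $C\ell^2e^{-cd}$, the $\mu_j$ have pairwise cosines at most $1/4$ and norms at least
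$$\tfrac12\sqrt{Vd/m}\gtrsim\sigma\sqrt{d/(\alpha\kappa^2n)}.$$
Here we used $\ell\ge1/(2\alpha)$. For large $C_0$, the two exceptional probabilities sum to at most $1/(2\ell+2)$. Averaging over $j$ and $\mu_j$ gives an instance with failure probability at least $1/(2\ell+2)$. ∎

## Appendix B. Proof of Theorems 5 and 9

### B.1 A Stability Lemma

Results of the following type appear in [DKP20, ORT26]. We prove the form we need, using the Gaussian rounding idea of [DL19].

**Lemma 14.** Let $\xi_1,\dots,\xi_n$ be i.i.d. centered vectors whose covariance is at most $\sigma^2I$ and has trace at most $u\sigma^2$, where $u\ge1$. With probability at least $1-e^{-3u}$, there is $\pi\in[0,1]^n$ such that
$$\sum_i(1-\pi_i)\le C_1u,\qquad\sum_i\pi_i\xi_i\xi_i^\top\preceq C_1n\sigma^2I,\qquad\Big\|\sum_i\pi_i\xi_i\Big\|\le C_1\sigma\sqrt{nu}.$$

*Proof.* We use Bousquet's inequality [Bou02]. For a separable class of centered functions bounded by $b$ and with variances at most $V$, the supremum $Z$ of their sums over $n$ i.i.d. points satisfies $Z\le2\mathbb EZ+\sqrt{2nVx}+2bx$ with probability at least $1-e^{-x}$.

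Let $U=\sigma\sqrt{n/u}$, and let $\psi$ clip its argument to $[-U,U]$. For $\|v\|\le1$, the variable $\psi(\langle v,\xi\rangle)$ has mean at most $\sigma^2/U$ and variance at most $\sigma^2$. Its square has mean at most $\sigma^2$ and variance at most $U^2\sigma^2$.

Symmetrization and contraction bound the two expected centered suprema by $2\sigma\sqrt{nu}$ and $4U\sigma\sqrt{nu}$. Take $x=4u$. With probability at least $1-e^{-3u}$, all $\|v\|\le1$ satisfy
$$\sum_i\psi(\langle v,\xi_i\rangle)\le C\sigma\sqrt{nu},\qquad\sum_i\min\{\langle v,\xi_i\rangle^2,U^2\}\le Cn\sigma^2.\tag{3}$$

Fix $\Gamma\succeq0$ with trace $1$, and let $G\sim\mathcal N(0,\Gamma)$. We have $\langle G,\xi_i\rangle^2\ge\xi_i^\top\Gamma\xi_i$ with probability at least $1/4$. Hence (3) gives
$$\sum_i\min\{\xi_i^\top\Gamma\xi_i,U^2\}\le4Cn\sigma^2\,\mathbb E\max\{1,\|G\|^2\}\le8Cn\sigma^2.$$
The weights $\pi_i=\mathbf 1\{\xi_i^\top\Gamma\xi_i\le U^2\}$ therefore satisfy $\sum_i(1-\pi_i)\le8Cu$ and $\sum_i\pi_i\xi_i^\top\Gamma\xi_i\le8Cn\sigma^2$. By the minimax theorem, one $\pi\in[0,1]^n$ satisfies both bounds for all $\Gamma$.

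Finally, $|x-\psi(x)|\le x^2/U$. So for every unit $v$,
$$\sum_i\pi_i\langle v,\xi_i\rangle\le C\sigma\sqrt{nu}+8Cn\sigma^2/U+8CuU=17C\sigma\sqrt{nu}.\qquad∎$$

### B.2 Proof of the Theorems

We prove Theorem 9; Theorem 5 is the case $H=0$. The choice of $\bar\sigma$ ensures $\sigma^2+25HBD\le\bar\sigma^2$.

**1. List size and running time.** Take $C_0\ge2C_1$. Then $1/N\ge\alpha-\kappa/2$, so $N\le2/\alpha$. Since $\alpha(\ell+1)>1$,
$$\frac{1+4\gamma}{\ell+1}<\frac1{\ell+1}+\frac\kappa2\le\frac1N.$$
By Proposition 13, the scores sum to less than $\ell+1$. Hence at most $\ell$ points are returned. There are $O(N)$ branches. Each has at most $n$ filter steps, because filtering shrinks the support of $h$. This gives the running time.

**2. An ideal trajectory.** Consider the branch that follows $\mu$ in (1), and put $b_t=\sqrt Tg_t-\nabla\bar f(w_t)$. Let $\zeta$ be the first round $t$ in which this branch is deleted or $\sum_{j\le t}\|b_j\|^2>TB^2$. Set $\zeta=T+1$ if neither happens.

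Let $c_t=b_t/\nu$ for $t<\zeta$ and $c_t=0$ otherwise, and put $Y_t=Z_t+c_t$. Then $\sum_t\|c_t\|^2\le u$ always.

For $y\in\mathbb R^{Td}$, define $w_1^\circ=w_1$ and
$$w^\circ_{t+1}=\operatorname{Proj}_{\mathcal W}\big(w_t^\circ-\eta(\nabla\bar f(w_t^\circ)+\nu y_t)\big).$$
The map $y\mapsto w^\circ(y)$ does not involve the data, and $w_t=w_t^\circ(Y)$ for $t\le\zeta$.

Let $t^\circ(y)$ be the largest $t\le T$ with $\frac1T\sum_{j\le t}\|\Sigma_{w_j^\circ}\|\le\bar\sigma^2$. For $f\sim p^*$, put
$$\xi=T^{-1/2}\big(\nabla f(w_j^\circ)-\nabla\bar f(w_j^\circ)\big)_{j\le t^\circ(y)}.$$
For fixed $y$ and a unit vector $v=(v_j)_j$, the Minkowski and Cauchy–Schwarz inequalities give
$$(\mathbb E\langle v,\xi\rangle^2)^{1/2}\le T^{-1/2}\sum_j\|\Sigma_{w_j^\circ}\|^{1/2}\|v_j\|\le\bar\sigma.$$
Also $\mathbb E\|\xi\|^2\le d\bar\sigma^2$. Call $y$ *good* if the vectors $\xi_i$ of the $n$ clean samples satisfy the conclusion of Lemma 14 with $\bar\sigma$. Each fixed $y$ is good with probability at least $1-e^{-3u}$.

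**3. Change of measure.** Condition on the clean and corrupted samples. Each $c_t$ is determined by $Z_1,\dots,Z_{t-1}$, and hence recursively by $Y_1,\dots,Y_{t-1}$. The density of $Y$ relative to the standard Gaussian measure is therefore
$$\mathcal L(y)=\exp\sum_t\big(\langle c_t,y_t\rangle-\|c_t\|^2/2\big).$$
We have $\mathcal L^2\le e^u\exp\sum_t(\langle2c_t,y_t\rangle-\|2c_t\|^2/2)$, and the last exponential has Gaussian expectation $1$. Apply Cauchy–Schwarz jointly over the data and $y$:
$$\Pr[Y\text{ is not good}]\le\sqrt{e^ue^{-3u}}=e^{-u}.$$

The chi-square tail bound and the maximal inequality for exponential supermartingales give
$$\sum_{t\le T}\|Z_t\|^2\le5Tu,\qquad\max_{t\le T}\sum_{j\le t}\langle Z_j,w^*-w_j^\circ(Y)\rangle\le D\sqrt{2Tu},\tag{4}$$
each except with probability $e^{-u}$. From now on, assume that $Y$ is good and that (4) holds. This has probability at least $1-3e^{-u}\ge1-\tau$.

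**4. Descent before the stopping time.** For $t<\zeta$, write $e_t=b_t+\nu Z_t$ and $\delta_t=\|w_{t+1}-w_t\|$. Convexity and Assumption 2 give
$$\Delta(w_{t+1})\le\langle\nabla\bar f(w_t),w_{t+1}-w^*\rangle+\beta\delta_t^2+L\delta_t.$$
The optimality condition for the projection gives
$$\langle\nabla\bar f(w_t)+e_t,w_{t+1}-w^*\rangle\le\frac{\|w_t-w^*\|^2-\|w_{t+1}-w^*\|^2-\delta_t^2}{2\eta}.$$
Combine these, use $\beta\le1/(4\eta)$, and maximize over $\delta_t$:
$$\Delta(w_{t+1})\le\frac{\|w_t-w^*\|^2-\|w_{t+1}-w^*\|^2}{2\eta}+\langle e_t,w^*-w_t\rangle+\eta(\|e_t\|+L)^2.$$
Summing and using (4),
$$\frac1T\sum_{t<\zeta}\Delta(w_{t+1})\le\big(\tfrac12+1+\sqrt2\big)BD+3\eta(B^2+L^2+5TB^2)\le24BD.\tag{5}$$

**5. The branch never stops.** Let $t=\min\{\zeta,T\}$. By (5) and the choice of $T$,
$$\frac1T\sum_{j\le t}\|\Sigma_{w_j}\|\le\sigma^2+25HBD\le\bar\sigma^2.$$
Hence $t\le t^\circ(Y)$. The conclusion of Lemma 14 is preserved when the vectors are truncated to $t$ blocks.

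Restrict its weights $\pi$ to the uncorrupted samples. Their mass is at least $a$, so normalizing gives a witness $p$ for $\mu$. By Proposition 13, the branch settles in round $t$ with score at least $1$. We bound its error in two cases.

If $N>9/8$, then $\epsilon+C_1u/n>1/9$. Thus
$$\|g-\mu\|\lesssim s\sqrt{N/\gamma}\lesssim\bar\sigma/\sqrt{\alpha\kappa}\lesssim\bar\sigma\rho.$$

If $N\le9/8$, then $\kappa\ge7/18$, $\gamma=\Omega(1)$ and $N-1\lesssim\epsilon+u/n$. Lemma 14, with Cauchy–Schwarz on the replaced indices, gives
$$\|\bar X(p)-\mu\|\le\frac{C_1\bar\sigma\sqrt{nu}+\bar\sigma n\sqrt{C_1\epsilon}}a.$$
Part 3 of Proposition 13 again yields $\|g-\mu\|\lesssim\bar\sigma\rho$.

These constants do not depend on $C_2$. For large $C_2$, we therefore have $\frac1T\sum_{j\le t}\|b_j\|^2=\|g-\mu\|^2\le B^2$. So $\zeta\ne t$, which forces $\zeta=T+1$. The average iterate of this branch is returned. By (5) and convexity, its excess risk is at most $24BD=O(\sigma D\rho+HD^2\rho^2)$. ∎

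## Appendix C. Analysis of Algorithm 2

We use three elementary facts. First, $S(h')\preceq S(h)$ whenever $h'\le h$.

Second, if $z$ sums to zero and is supported on the support of $h$, then Cauchy–Schwarz gives
$$\Big\|\sum_iz_iX_i\Big\|^2\le\|S(h)\|\sum_iz_i^2/h_i.\tag{6}$$
For nonzero $h'\le h$, taking $z=h'/|h'|-h/|h|$ yields
$$\|\bar X(h')-\bar X(h)\|^2\le\|S(h)\|\big(1/|h'|-1/|h|\big).\tag{7}$$

Third, suppose $h$ is filtered and the same factors are applied to $h'\le h$. Then the masses lost by $h'$ and $h$ are in the ratio $\sum_ih'_i\chi_i:\sum_ih_i\chi_i$.

### C.1 The Subroutines

*Proof of Lemma 10.* Work on a copy of $h$, keeping $m$ fixed. Put $k=\lceil8m\rceil$ and $A=\sum_ih_iX_iX_i^\top$. While $A$ has $k$ orthonormal eigenvectors $v_j$ with eigenvalues $\lambda_j>8ms^2$, filter by $\chi_i=\sum_{j\le k}\langle v_j,X_i\rangle^2/\lambda_j$ and recompute $A$. This takes at most $n$ steps. At the end, let $P$ project onto the eigenspaces with eigenvalue above $8ms^2$. Return $PX_1,\dots,PX_n$.

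Apply the same factors to $p'$. The matrix $\sum_ip_i'X_iX_i^\top$ is the sum of $S(p')\preceq s^2I$ and a rank-one matrix dominated by $A$. Hence
$$\sum_ip'_i\chi_i\le\frac k{8m}+1\le\frac k{4m},\qquad\text{while}\qquad\sum_ih_i\chi_i=k.$$
So $p'$ loses mass at most $1/4$ in total, and ends with $|p'|\ge1/2$.

It follows that $\|\bar X(p')-\mu\|^2\le2s^2$ and $\|(I-P)\bar X(p')\|^2\le16ms^2$. Since $P$ has rank at most $8m$, some $i$ has $\|P(X_i-\mu)\|^2\le16ms^2$. For this $i$,
$$\|PX_i-\mu\|\le8s\sqrt m+\sqrt2s\le10s\sqrt m.\qquad∎$$

*Proof of Lemma 11.* Write $R=R(m)$. Two sets of mass at least $2m/3$ intersect, so $Q_v(2m/3)+Q_{-v}(2m/3)\ge0$. Replacing $v$ by $-v$ if necessary, we may assume $Q_v(2m/3)-Q_v(1/4)>KR$.

Consider $k=m/3,m/6,\dots$, stopping at the first value at most $1/4$. All these values exceed $1/8$, and summing geometric series gives $\sum_k(k^{-1/4}+\sqrt{k/m})\le13$. Some window $[Q_v(k),Q_v(2k)]$ therefore has length
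$$\Lambda\ge\frac{KR}{13}\big(k^{-1/4}+\sqrt{k/m}\big).\tag{8}$$
Its interior has mass less than $k$. Each of the two complementary closed half-lines has mass at least $k$.

Set $\delta=\Lambda k^{-1/4}/\sqrt K$ and $r=\Lambda/(100k)$. Both are below $\Lambda/3$, so (a) holds for every $\theta$ in the middle third of the window. By (8), $s^2/\delta^2\le169k/(K\sqrt{mN})$, which gives (b).

Divide the middle third into $O(N)$ equal pieces of length at most $\min\{r,\delta\}$. Let $\theta$ be a uniformly random midpoint. For any $x$ and any $y\ge\min\{r,\delta\}$, we have $\Pr[|x-\theta|\le y]\le9y/\Lambda$. In particular,
$$\mathbb E\max\{|x-\theta|,r\}^{-2}\le\int_r^\infty\frac2{y^3}\cdot\frac{9y}\Lambda\,dy=\frac{18}{\Lambda r}.$$
Points outside the interior of the window are at distance at least $\Lambda/3$ from $\theta$. The left sides of (c), (d) and (e) thus have expectations at most $0.09$, $9k^{3/4}/\sqrt K$, and
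$$\frac{18s^2}{\gamma\Lambda^2}(1800k^2+9m)\le\frac{Cs^2km}{\gamma K^2R^2}=\frac C{K^2}\,k\sqrt{m/N}.$$
Here we used (8) and $k\ge1/8$, and $C$ does not depend on $K$. By Markov's inequality, some midpoint makes all three quantities at most four times these bounds. For large $K$ it satisfies (c)–(e), and it can be found by enumeration. ∎

*Proof of Lemma 12.* We complete squares as in $H^\infty$ filtering [HSK99]. Write $x_{i,j}$ for block $j$ of $X_i$. Let $U_t$ be the affine space of vectors $z$ that sum to $1$ and are supported on the support of $\omega^t$. Define
$$E_t(z)=\sum_{j\le t}\Big\|g_j-\sum_iz_ix_{i,j}\Big\|^2,\qquad\Phi_t(z)=\lambda\sum_i\frac{z_i^2}{\omega_i^t}-E_{t-1}(z).$$
By (6), $\Phi_t$ is a strictly convex quadratic on $U_t$. Let $z^t$ be its minimizer, and output $g_t=\sum_iz_i^tx_{i,t}$.

For $z\in U_t$ and $e=z-z^t$, (6) gives
$$\Phi_t(z)-\Phi_t(z^t)=\lambda\sum_i\frac{e_i^2}{\omega_i^t}-\sum_{j<t}\Big\|\sum_ie_ix_{i,j}\Big\|^2\ge\Big\|\sum_ie_ix_{i,t}\Big\|^2=E_t(z)-E_{t-1}(z).$$
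That is,
$$\lambda\sum_iz_i^2/\omega_i^t-E_t(z)\ge\Phi_t(z^t)\quad\text{on }U_t.\tag{9}$$
Since the weights decrease, (9) implies $\Phi_{t+1}(z^{t+1})\ge\Phi_t(z^t)$. Hence $\Phi_t(z^t)\ge\Phi_1(z^1)=\lambda/|\omega^1|$. Now put $z=\omega^t/|\omega^t|$ in (9). ∎

### C.2 Proof of Proposition 13

**1. Size of the tree.** By Lemma 11, the masses $m_\pm$ of the two children satisfy
$$k\le m_\pm\le m-\frac k2,\qquad m\le m_++m_-\le m+\frac{k^{3/4}+2k\sqrt{m/N}}{100}.\tag{10}$$
In particular, mass decreases along each branch and never exceeds $N$.

Let $\Psi(x)=3x-x^{3/4}+x^{3/2}/\sqrt N$. On $[1/8,2N]$ we have $\Psi(x)\ge x$ and $0<\Psi'\le6$. Let $x\le y$ be the two child masses, so that $x\ge k$ and $y\ge m/2$. Tangent-line bounds at $y$ for the two powers give
$$\Psi(x+y)-\Psi(x)-\Psi(y)\ge\frac{x^{3/4}}4+\frac x2\sqrt{\frac yN}\ge\frac{k^{3/4}}4+\frac k3\sqrt{\frac mN}.$$
With (10), this yields
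$$\Psi(m_+)+\Psi(m_-)\le\Psi(m)-0.19k^{3/4}\le\Psi(m)-0.03.$$

The sum of $\Psi$ over nodes of mass at least $3/4$ starts at $\Psi(N)\le4N$. It never increases, and it falls by at least $0.03$ at each split. So there are $O(N)$ splits, and the surviving mass is at most $4N$. The owned sets are disjoint, so the scores sum to at most $N+4\gamma N$.

Within an epoch, the settled mass falls by at most $M/2$. By (10), the values $k$ of the intervening splits sum to at most $M$. By (e), all increases of individual weights then total at most $M/100$. Hence $|\omega^t|\ge M/2-M/100\ge M/3$. Also $\|S(\omega^t)\|\le\|S(h)\|<\lambda$. Lemma 12 therefore applies, and part 1 is proved.

**2. Survival.** Along the branch following $\mu$, let $\tilde p$ be $p$ multiplied by all filter factors and split indicators, but not by the factors $1+\phi_i$. Then $\tilde p\le p$ and $\tilde p\le h$.

We show by induction that $|\tilde p|\ge3/4$. While this holds, Chebyshev's inequality gives, for every unit $v$,
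$$\tilde p\big(|\langle v,X_i-\mu\rangle|\le2s\big)\ge\tfrac12,\qquad\text{and hence}\qquad\operatorname{dist}(\langle v,\mu\rangle,I_v)\le2s.\tag{11}$$

Consider an operation that lowers the mass from $m$ to $m'$.

- In a split, $\tilde p$ loses at most $s^2/\delta^2\le(m-m')/(50\sqrt{mN})$, by (b) and (10).
- In a filter step, (11) gives $\sum_i\tilde p_i\chi_i\le9s^2$. Centering at the midpoint of $I_{v_0}$ gives $\|S(h)\|^{1/2}\le KR\sqrt m+(\sum_ih_i\chi_i)^{1/2}$, so $\sum_ih_i\chi_i\ge K^2R^2m$. Thus $\tilde p$ loses at most $12K^{-2}(m-m')/\sqrt{mN}$.

For large $K$, the total loss is at most $\frac1{50}\int_0^N(xN)^{-1/2}dx=1/25$. This closes the induction, and the branch is never deleted.

**3. Score.** Let $\tilde p,h,O$ denote the values when the node settles in round $t$. Fix a split on the branch, and put $y=|\langle v,\mu\rangle-\theta|$. The indices whose ownership is lost there have $p$-mass at most
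$$\min\{1,s^2/y^2\}\le9s^2/(y+2s)^2.$$
By (11), the set $\{i:|x_i-\theta|\le y+2s\}$ has $\tilde p$-mass at least $1/2$. The weights just before the split dominate $\tilde p$, so (c) implies $r<y+2s$. Therefore
$$\gamma\sum_i\tilde p_i\phi_i\ge9s^2/(y+2s)^2.$$
Moreover, $h_i\ge\tilde p_i\prod_{\text{splits}}(1+\phi_i)\ge\tilde p_i\sum_{\text{splits}}\phi_i$. Summing over the splits gives
$$\gamma|h|\ge1-p(O)\ge1-|O|/a.$$
The score is thus at least $1$.

**4. Error.** Consider the settled weights $h$ in any round up to $t$, and truncate $\mu$ to that round. By Lemma 10, some candidate $c$ satisfies $\|c-\mu\|\le10s\sqrt m\le10R(m)$.

If $c\ne\bar X(h)$, let $v$ be the unit direction from $\bar X(h)$ to $c$. The node is settled, so $I_v$ has length at most $2KR(m)$. Let $z$ be the distance from $\langle v,\bar X(h)\rangle$ to $I_v$. Mass at least $m-1/4\ge2m/3$ lies at distance at least $z$ from this projected mean. The bound on $S(h)$ then gives $z\le\sqrt6KR(m)$.

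Together with (11), this shows $\|c-\bar X(h)\|=\langle v,c-\bar X(h)\rangle=O(R(m))$. Hence
$$\|\bar X(h)-\mu\|=O(R(m)).\tag{12}$$

Now fix an epoch with initial mass $M$, and consider its last round up to $t$. On that epoch's blocks, Lemma 12 bounds $\|g-\bar X(\omega)\|$, (7) bounds $\|\bar X(\omega)-\bar X(h)\|$, and (12) bounds $\|\bar X(h)-\mu\|$. Since $|\omega|\ge M/3$, each bound is $O(R(M))$.

The initial masses at least halve from one epoch to the next. Therefore
$$\|g-\mu\|^2\lesssim\sum_{j\ge0}R(2^{-j}N)^2\lesssim s^2N/\gamma,$$
which proves part 2.

**5. Small contamination.** Let $N\le9/8$. Before any split, $|h-\tilde p|\le N-1\le1/8$. So for every unit $v$,
$$h\big(|\langle v,X_i-\mu\rangle|>3s\big)\le\tfrac18+\tfrac19<\tfrac14.$$
Every $I_v$ thus has length at most $6s$, and no split occurs.

By step 2, each filter step takes at most half of its removed mass from $\tilde p$. Hence $N-|h|\le2(N-1)$ and $1-|\tilde p|\le N-1$. There is therefore only one epoch, with $\omega=h$ and $\lambda=O(s^2/\gamma)$.

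Apply Lemma 12, and then (7) to $\tilde p\le h$ and to $\tilde p\le p$. Each of the distances
$$\|g-\bar X(h)\|,\qquad\|\bar X(h)-\bar X(\tilde p)\|,\qquad\|\bar X(\tilde p)-\bar X(p)\|$$
is $O(s\sqrt{(N-1)/\gamma})$. This proves part 3. ∎
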